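# Optimal Temperature Sampling for Black-Box Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many draws from a discrete generative model $p$ are needed to produce one sample at another temperature, that is, from $q_x\propto p_x^\alpha$, when the model can only be sampled. For every non-integer $\alpha>0$, the optimal expected cost of exact sampling is $\sum_x p_x^{\alpha-1}/\sum_x p_x^\alpha$, up to a factor depending only on $\alpha$. This holds instance by instance: one sampler attains it without knowing $p$, and the lower bound applies to every exact sampler at every $p$. On $K$ symbols and for $\alpha>2$, the worst-case cost falls from the order $K^{\alpha-1}$ of rejection sampling to order $K$. Sublinear worst-case cost is possible only when $\alpha$ is an integer. For non-integer $\alpha$ and a fixed number $n$ of draws, we show that the minimax total variation error is of order $\min\{1,K^{\max(\alpha,1)}/n^\alpha\}$.

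## 1 Introduction

Temperature is the standard way to trade the diversity of a generative model against its fidelity. Running a model $p$ at temperature $T=1/\alpha$ means sampling from
$$q_x=\frac{p_x^\alpha}{Z},\qquad Z=\sum_y p_y^\alpha .$$
Applied to whole responses, the same operation is used to improve the reasoning of language models [11].

Given the probabilities $p_x$, this is a simple reweighting. However, implicit models and models behind an interface provide only samples. Shao et al. [15] met this problem in likelihood-free language modeling. They gave an exact rejection sampler for every $\alpha>1$, and observed that its cost becomes prohibitive at low temperatures. A recent preprint [5] announces exact sampling at the collision scale; for integer $\alpha$, an $\alpha$-fold repeat first appears after about $Z^{-1/\alpha}$ draws.

Common temperatures such as $0.3$, $0.7$ and $1.2$ are not reciprocals of integers. This paper settles the optimal cost at all such temperatures.

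**Our results.** The answer is the expected time for a symbol chosen from $q$ to appear in a stream drawn from $p$:
$$W(p)=\frac{\sum_x p_x^{\alpha-1}}{\sum_x p_x^\alpha}.$$

First, we show that every exact sampler makes at least $(\lceil\alpha\rceil-\alpha)\,W(p)$ draws in expectation, at every $p$ (Theorem 2). The bound applies even to a sampler tuned to that particular $p$.

Second, we match this bound. For $\alpha<1$, $W(p)$ draws suffice (Theorem 1). For $\alpha>1$, we construct a sampler that makes $O(\alpha^4)\,W(p)$ draws on any countable domain (Theorem 3). For example, at temperature $0.3$ on $K$ symbols, the worst-case cost is $\Theta(K)$, whereas rejection takes $\Theta(K^{7/3})$.

Finally, we drop exactness and fix the number of draws. Total variation error $\varepsilon$ then requires $\Theta(K^{\max(1,1/\alpha)}\varepsilon^{-1/\alpha})$ draws (Theorem 4), and truncating our exact samplers is optimal. As a consequence, producing one approximate sample from $q$ is harder than estimating its normalizing constant.

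### 1.1 Related Work

The closest works are [15] and [5]. We recall the sampler of [15] in Section 2.1. We have not been able to consult the full text of [5], and we claim nothing new for integer $\alpha$. Theorem 2 shows that the collision scale is unattainable in general for every non-integer $\alpha>1$.

Exact sampling from a function of an unknown distribution is the subject of Bernoulli factories [12]. Morina et al. [14] treat rational functions of a die. Wästlund [16] and Mendo [13] use a power series to turn a $u$-coin into a $u^\gamma$-coin, for $0<\gamma<1$. Mendo shows that the mean cost $u^{\gamma-1}$ is asymptotically optimal under regularity conditions. Our lower bound is also of Cramér–Rao type, but it conditions on the output, so that the costs of different symbols add. Our sampler uses the odds formula of rejective sampling [9]. Poisson processes appear in factories in [10].

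Frongillo, Kimpara and Waggoner [7] evaluate black-box discrete models. Since a fixed sample has only polynomial expectations, they use Poisson sampling with the falling-factorial estimator of Glasser [8]. Our integer coin is a truncation of that estimator, and Section 5 uses the polynomial form. An estimate may be any real number, whereas a sampler must work with probabilities.

A distinction between integer and non-integer $\alpha$ is also known for estimating Rényi entropy [1]. We compare the two problems in Section 5.

## 2 Background

Let $\mathcal X$ be a countable domain of size $K\ge2$, and let $\Delta_{\mathcal X}$ be the set of distributions on it. The model is $p\in\Delta_{\mathcal X}$, and $q$, $Z$ and $W(p)$ are as above. When $\alpha<1$, we take $K$ finite and set $0^{\alpha-1}=\infty$. Unless stated otherwise, $\alpha$ is not an integer, and we write
$$m=\lfloor\alpha\rfloor,\qquad \gamma=\alpha-m\in(0,1).$$
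The falling factorial is $(j)_m=j(j-1)\cdots(j-m+1)$. Constants in $O_\alpha(\cdot)$ and $\Theta_\alpha(\cdot)$ depend only on $\alpha$, and those in $O(\cdot)$ are absolute.

We use two standard tools.

**The Poisson clock.** Attach to successive draws the arrival times of a rate-one Poisson process. The arrivals of distinct symbols then form independent Poisson processes of rates $p_x$, and these start afresh at every stopping time. Watching the stream until a stopping time $\tau$ takes $\mathbb E\tau$ draws in expectation.

**Stable laws.** For $0<\alpha<1$, there is a positive random variable $\sigma$ with $\mathbb E e^{-u\sigma}=e^{-u^\alpha}$ for all $u\ge0$ [6, XIII.6].

### 2.1 The existing approach: rejection

For $\alpha>1$, the sampler of [15] draws $m$ symbols. If all equal the same $x$, it flips a $p_x^\gamma$-coin and outputs $x$ on heads. Otherwise it starts again. An attempt succeeds with probability $Z$ and has mean cost $m+\sum_x p_x^m p_x^{\gamma-1}$. The expected number of draws is therefore
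$$m/Z+W(p).\tag{1}$$
On the uniform distribution this is $mK^{\alpha-1}+K$.

## 3 Exact Samplers

### 3.1 Basic definitions

**Definition 3.1.** A *black-box sampler* is a randomized procedure that knows $\mathcal X$ and $\alpha$, draws i.i.d. symbols from $p$, and halts after $N$ draws with an output $Y$. It is *exact* if, for every $p\in\Delta_{\mathcal X}$, it halts almost surely and $Y\sim q$.

Only draws are counted. Internal randomness and real arithmetic are free.

A finite domain is necessary when $\alpha<1$. Choose $n$ so that, under the point mass at $x$, an exact sampler outputs $x$ within $n$ draws with probability at least $0.9$. Spread mass $1/(10n)$ evenly over $M$ other symbols. The output is still $x$ with probability at least $0.8$, while $q_x\to0$ as $M\to\infty$.

### 3.2 Proof of concept: raising the temperature

For $\alpha<1$, a random reweighting suffices. Generate independent copies $\sigma_x$ of $\sigma$, one for each symbol, and keep them fixed. Repeatedly draw $X\sim p$ and accept it with probability $\sigma_X/\max_y\sigma_y$. Output the first accepted symbol.

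**Theorem 1.** *For $0<\alpha<1$, this sampler is exact and $\mathbb EN\le W(p)$.*

The identity behind the proof is classical [2, 3]. The same bound on the mean also follows by running a Bernoulli race [4] on the coins of [13]. The present form makes the tail bound of Section 5 easy.

*Proof.* Let $\Sigma=\sum_y p_y\sigma_y$. Given the weights, the output is $x$ with probability $p_x\sigma_x/\Sigma$, and $N$ is geometric with mean $\max_y\sigma_y/\Sigma$. For $p_x>0$,
$$\mathbb E\frac{\sigma_x}{\Sigma}=\int_0^\infty\mathbb E\big[\sigma_xe^{-u\Sigma}\big]\,du=\int_0^\infty\alpha(up_x)^{\alpha-1}e^{-u^\alpha Z}\,du=\frac{p_x^{\alpha-1}}{Z}.$$
Hence $\Pr[Y=x]=q_x$. If $p$ has full support, bounding the maximum by the sum gives $\mathbb EN\le W(p)$. Otherwise $W(p)=\infty$. ∎

### 3.3 Minimum number of draws

An exact sampler must see $x$ at least $\lceil\alpha\rceil$ times before it outputs $x$. If it stopped quickly, its output probability would grow like $p_x^{\lceil\alpha\rceil}$, which is too fast. It can compensate only by running for a time of order $1/p_x$.

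**Theorem 2.** *Let $\beta=\lceil\alpha\rceil-\alpha$. Every exact sampler satisfies, at every $p$,*
$$\mathbb EN\ge\beta\,W(p).$$
*Moreover, for every $x$ with $p_x>0$ and every $\varepsilon\in(0,1/2]$,*
$$\mathbb E[N\mid Y=x]\ge\frac\beta{p_x},\qquad \Pr\Big[N\le\frac{\varepsilon}{p_x}\,\Big|\,Y=x\Big]\le2^{\alpha+1}(2\varepsilon)^\beta .$$

The last inequality shows that a wait of order $1/p_Y$ occurs on typical runs.

*Proof.* Fix $x$ and a distribution $r$ on $\mathcal X\setminus\{x\}$. Write $\Pr_u$ for probability under the model $u\delta_x+(1-u)r$. Every $p$ has this form, with $u=p_x$. Let $I$ count the draws equal to $x$, and let $J=N-I$. Summing over sequences of draws gives
$$\Pr\nolimits_u[Y=x,\ I=i,\ J=j]=c_{ij}\,u^i(1-u)^j,$$
where $c_{ij}\ge0$ does not depend on $u$. By exactness,
$$\sum_{i,j}c_{ij}u^i(1-u)^j=F(u):=\frac{u^\alpha}{u^\alpha+(1-u)^\alpha\sum_y r_y^\alpha}.$$
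The ratio $F(u)/u^\alpha$ stays bounded as $u\to0$, so $c_{ij}=0$ whenever $i<\alpha$. Thus $I\ge\lceil\alpha\rceil$ almost surely on $\{Y=x\}$. This proves both conditional bounds when $p_x=1$.

For $0<u\le v<1$, a change of measure now gives
$$\frac{F(v)}{F(u)}\ge\Big(\frac vu\Big)^{\lceil\alpha\rceil}\,\mathbb E_u\Big[\Big(\frac{1-v}{1-u}\Big)^{J}\,\Big|\,Y=x\Big].\tag{2}$$

*The conditional mean.* Let $\mu=\mathbb E_u[J\mid Y=x]$, which we may assume finite. By Jensen's inequality, the expectation in (2) is at least $((1-v)/(1-u))^\mu$. Take logarithms, divide by $v-u$, and let $v\downarrow u$:
$$\frac{\lceil\alpha\rceil}{u}-\frac{\mu}{1-u}\le(\log F)'(u)=\frac{\alpha(1-F(u))}{u(1-u)}\le\frac{\alpha}{u(1-u)}.$$
Rearranging gives $\mathbb E_u[N\mid Y=x]\ge\lceil\alpha\rceil+\mu\ge\beta/u$.

*The conditional probability.* Let $t=\varepsilon/u$. If $t<1$, the probability is zero. Otherwise take $v=1/(2t)\in[u,1/2]$. On $\{N\le t\}$, the quantity inside the expectation in (2) is at least $(1-v)^t\ge1/2$. Since $F$ is increasing, $F(v)/F(u)$ is at most the ratio of the odds $F/(1-F)$ at the two points:
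$$\frac{F(v)}{F(u)}\le\Big(\frac{v(1-u)}{u(1-v)}\Big)^\alpha\le\Big(\frac{2v}u\Big)^\alpha .$$
Substituting into (2) and using $u/v=2\varepsilon$ proves the claim.

*The total cost.* Averaging the conditional mean over $q$ gives $\mathbb EN\ge\beta\sum_{x:p_x>0}p_x^{\alpha-1}/Z$. This equals $\beta W(p)$ unless $\alpha<1$ and some $p_x=0$. In that case take $r=p$. The symbol $x$ must be drawn before it is output, so
$$F(u)\le\sum_{t\ge1}u(1-u)^{t-1}\Pr\nolimits_0[N\ge t]\le u\,\mathbb E_0N.$$
Since $F(u)/u\to\infty$ as $u\to0$, the expected cost at $p$ is infinite, as required. ∎

For $1<\alpha<2$ we have $\sum_x p_x^{\alpha-1}\ge1$, so (1) is at most $2W(p)$.

**Corollary 1.** *For $1<\alpha<2$, the rejection sampler of [15] is optimal at every $p$, up to a factor $2/(2-\alpha)$.*

For $\alpha>2$, the ratio of (1) to $W(p)$ is unbounded, and a different sampler is needed.

## 4 Lowering the Temperature with Poisson Sampling

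**Theorem 3.** *For every non-integer $\alpha>1$ and every countable domain, there is an exact sampler with $\mathbb EN\le O(\alpha^4)\,W(p)$ at every $p$.*

Rejection tests one symbol at a time. The Poisson clock lets us test all symbols at once, independently. Fix a *scale* $s>0$, and write
$$\lambda_x=sp_x,\qquad z=\sum_x\lambda_x^\alpha=s^\alpha Z,\qquad L=m^2+m,\qquad \kappa=\frac1{2(m+1)}.$$

We would like to select each symbol with probability $\kappa\lambda_x^\alpha$, but this may exceed one. We therefore build coins with an extra damping factor. We then cancel the damping exactly, and finally search for a scale with $z$ of constant order.

### 4.1 Two coins

Each coin for $x$ uses only the arrivals of $x$ and its own private randomness. We drop the subscript on $\lambda_x$.

**Definition 4.1.** The *integer coin* counts the arrivals $J$ of $x$ in a window of length $Ls$. It shows heads with probability $\mathbf 1\{J\le L\}\,(J)_m/L^m$.

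**Lemma 1.** *The integer coin shows heads with probability $\lambda^m b_1(\lambda)$, where $b_1(\lambda)=\Pr[\mathrm{Poi}(L\lambda)\le m^2]$.*

*Proof.* The probability is $\sum_{j=m}^{L}e^{-L\lambda}(L\lambda)^j/((j-m)!\,L^m)$. Factor out $\lambda^m$ and use $L-m=m^2$. ∎

For the fractional power, define for $a>0$ and $0\le j\le m$
$$w_j(a)=\frac1{\Gamma(1-\gamma)}\int_0^{\min(1,a)}(a-v)^{-\gamma}\Big(\frac va\Big)^j\,dv .$$

**Definition 4.2.** The *fractional coin* chooses $j$ uniformly from $\{0,\dots,m\}$ and $\xi$ uniformly from $(0,1)$. Let $sA$ be the time until the $(j+1)$-th arrival of $x$. The coin shows heads if $2\xi\le w_j(A)$.

**Lemma 2.** *For $p_x>0$, the fractional coin shows heads with probability $\kappa\lambda^\gamma b_2(\lambda)$, where*
$$b_2(\lambda)=\int_0^1\Pr[\mathrm{Poi}(\lambda v)\le m]\,dv.$$
*Its outcome is known by time $s+D_x$, where, with $G\sim\mathrm{Gamma}(m+1,1)$,*
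$$\Pr[D_x>u]\le(1-\gamma)(s/u)^\gamma\Pr[G>up_x]\qquad(u>0).$$

*Proof.* The integral defining $w_j$ is at most $1/(1-\gamma)$, so $w_j\le1/\Gamma(2-\gamma)\le2$. Given $j$, the probability of heads is therefore $\frac12\mathbb Ew_j(A)$. The density of $A$ is $\lambda^{j+1}a^je^{-\lambda a}/j!$. Exchanging the integrals gives
$$\mathbb Ew_j(A)=\int_0^1\frac{\lambda^{j+1}v^j}{j!}\int_v^\infty\frac{(a-v)^{-\gamma}e^{-\lambda a}}{\Gamma(1-\gamma)}\,da\,dv=\lambda^\gamma\int_0^1e^{-\lambda v}\frac{(\lambda v)^j}{j!}\,dv .$$
Averaging over $j$ proves the first claim.

For $a>1$ we have $w_j(a)\le(a-1)^{-\gamma}/\Gamma(1-\gamma)$. Heads is thus impossible once $A>1+\omega$, where $\omega=(2\Gamma(1-\gamma)\xi)^{-1/\gamma}$. The outcome is known by time $s\min(A,1+\omega)$, so we may take $D_x=s\min(A,\omega)$. Now
$$\Pr[\omega>t]\le\frac{(1-\gamma)\,t^{-\gamma}}{2\Gamma(2-\gamma)}\le(1-\gamma)\,t^{-\gamma}.$$
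The second claim follows because $sA$ is independent of $\omega$ and is stochastically at most $G/p_x$. ∎

Let $b=b_1b_2>0$. The next lemma says that the damping is no larger than the order of the probability we are trying to produce.

**Lemma 3.** *For all $\lambda\ge0$, $1-b(\lambda)\le21\lambda^\alpha$.*

*Proof.* The claim is trivial for $\lambda\ge1$, so let $\lambda<1$. Markov's inequality for the $(m+1)$-th factorial moment gives $1-b_2(\lambda)\le\lambda^{m+1}/2$ and
$$1-b_1(\lambda)\le\frac{(L\lambda)^{m+1}}{(m^2+1)_{m+1}}\le\Big(1+\frac{2m-1}{m^2-m+1}\Big)^{m+1}\lambda^{m+1}\le e^3\lambda^{m+1}.$$
The last step uses $3(m^2-m+1)-(2m-1)(m+1)=(m-2)^2\ge0$. Add the two bounds and use $\lambda^{m+1}\le\lambda^\alpha$. ∎

### 4.2 Canceling the damping

We combine the coins into two kinds of round.

A *proposal round* flips the integer coins of all symbols in one common window. Since $m\ge1$, only symbols that appeared can show heads. It then flips the fractional coins of the finitely many successful symbols, simultaneously, and ends when all outcomes are known. It returns the set of symbols with two heads. Each $x$ belongs to this set independently, with probability
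$$a_x=\kappa\lambda_x^\alpha\, b(\lambda_x).$$

The round lasts at most $(L+1)s+D$, where $D$ is the largest $D_x$ among the symbols that passed the integer coin, or zero if none did. By a union bound and Lemmas 1 and 2,
$$\Pr[D>u]\le(1-\gamma)\,s^\alpha u^{-\gamma}\sum_x p_x^m\Pr[G>up_x].\tag{3}$$
Integrating over $u$ and using $\mathbb EG^{1-\gamma}\le m+1$,
$$\mathbb ED\le(m+1)\,s^\alpha\sum_x p_x^{\alpha-1}=(m+1)\,z\,W(p).\tag{4}$$

A *veto round* uses a window of length $Ls$ followed by one of length $s$. It vetoes $x$ if either of the following holds:

- $x$ arrives more than $m^2$ times in the first window;
- $x$ arrives more than $m$ times in the first $U_xs$ time units of the second window, where $U_x$ is an independent uniform variable on $(0,1)$.

Each $x$ escapes the veto independently, with probability $b(\lambda_x)$.

**Definition 4.3.** A *trial at scale $s$* runs two proposal rounds and one veto round in succession, obtaining sets $S$, $S'$ and $V$. It *outputs $x$* if
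$$S=\{x\},\qquad x\notin S',\qquad V\subseteq\{x\}.$$
It is *quiet* if $S=V=\emptyset$. In every other case it *fails*.

**Lemma 4.** *Let $h$ be the probability that a trial is quiet. The trial outputs $x$ with probability exactly $\kappa zh\,q_x$. Moreover, $1-22z\le h\le1/(\kappa z)$.*

*Proof.* The three rounds are independent, so $h=\prod_y(1-a_y)\,b(\lambda_y)$. The probability of output $x$ is
$$\Big[a_x\prod_{y\ne x}(1-a_y)\Big]\,(1-a_x)\prod_{y\ne x}b(\lambda_y)=\frac{a_x}{b(\lambda_x)}\,h=\kappa\lambda_x^\alpha h=\kappa zh\,q_x .$$
Summing over $x$ gives $\kappa zh\le1$. By Lemma 3,
$$h\ge1-\sum_y\big(a_y+1-b(\lambda_y)\big)\ge1-22z. \qquad\blacksquare$$

A trial is thus correct at every scale, conditionally on producing an output. The choice of scale affects only the cost.

### 4.3 Finding the scale

Let $s_j=(2^j/128)^{1/\alpha}$. A *sweep* runs trials at scales $s_0,s_1,\dots$ until one is not quiet. If that trial produces an output, the sampler returns it. If it fails, the sampler begins a new sweep.

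*Proof of Theorem 3.* Let $z_j=2^jZ/128$ and $h_j$ be the values of $z$ and $h$ at scale $s_j$. A sweep reaches level $j$ with probability $r_j=\prod_{i<j}h_i$. By Lemma 4, it outputs $x$ with probability $\pi q_x$, where
$$\pi=\kappa\sum_j r_{j+1}z_j\le1 .$$
Since $z_{j+1}=2z_j$, it follows that
$$\sum_j r_jz_j=z_0+2\pi/\kappa .\tag{5}$$
In particular $r_j\to0$, so every sweep ends.

Because $Z\le1$, there is a last level $j^*$ with $z_{j^*}\le1/128$. Then $z_{j^*}>1/256$ and $\sum_{i\le j^*}z_i\le1/64$. Lemma 4 gives $r_{j^*+1}\ge1-22/64\ge1/2$, and so
$$\pi\ge\kappa/512.\tag{6}$$
The sweeps are i.i.d. Hence the sampler halts almost surely and is exact.

By (4), a trial at level $j$ has expected duration at most
$$3(L+1)s_j+2(m+1)z_jW(p).$$
We have $W(p)\ge1/\max_x p_x\ge Z^{-1/\alpha}$, so $s_j\le z_j^{1/\alpha}W(p)$. Separating the levels with $z_j\le1$ from the rest and using (5),
$$\sum_j r_jz_j^{1/\alpha}\le\frac1{1-2^{-1/\alpha}}+\sum_j r_jz_j\le2\alpha+1+2\pi/\kappa .$$
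A sweep therefore has expected duration $O(\alpha^2)(\alpha+\pi/\kappa)\,W(p)$.

By Wald's identity, the expected total duration is this quantity divided by $\pi$. By (6), it is $O(\alpha^3/\kappa)\,W(p)=O(\alpha^4)\,W(p)$. The expected duration equals $\mathbb EN$. ∎

### 4.4 Consequences

Theorems 1–3 give our main characterization.

**Corollary 2.** *For every non-integer $\alpha>0$ and every $p$, the infimum of $\mathbb EN$ over exact samplers is $\Theta_\alpha(W(p))$. A single sampler attains this order for all $p$.*

For $\alpha>1$, Chebyshev's sum inequality gives $\sum_x p_x^{\alpha-1}\le K\sum_x p_x^\alpha$, with equality at the uniform distribution.

**Corollary 3.** *For non-integer $\alpha>1$, the minimax expected cost of exact sampling on $K$ symbols is $\Theta_\alpha(K)$.*

For integer $\alpha$, one can omit the fractional coin and the second veto window. The same proof, with $\kappa=1$ and $D=0$, gives $O(\alpha^3Z^{-1/\alpha})\le O(\alpha^3K^{1-1/\alpha})$ draws, which is the collision scale. Thus $O(\sqrt K)$ draws suffice at temperature $1/2$, while temperatures $0.49$ and $0.51$ each require order $K$.

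## 5 Fixed Sample Sizes

The proof of Theorem 2 uses exactness at very small probabilities. We now show that the worst-case cost persists when errors are allowed.

**Definition 5.1.** For finite $K$, the *minimax error* is
$$\mathrm{err}(n,K)=\inf\ \sup_{p\in\Delta_{\mathcal X}}d_{\mathrm{TV}}\big(\mathrm{Law}(Y),\,q\big),$$
where the infimum is over samplers that make at most $n$ draws.

**Theorem 4.** *For every non-integer $\alpha>0$, all $K\ge2$ and all $n\ge1$,*
$$\mathrm{err}(n,K)=\Theta_\alpha\Big(\min\Big\{1,\ \frac{K^{\max(\alpha,1)}}{n^\alpha}\Big\}\Big).$$

The upper bound comes from stopping our exact samplers after $n$ draws, and is proved in Appendix A. For the lower bound, the probability of outputting a rare symbol is nearly a polynomial in that symbol's probability, with nonnegative coefficients. The next lemma separates $\theta^\alpha$ from all such polynomials, whatever their degree.

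**Lemma 5.** *There are $\psi:\{1,2,4\}\to[-1,1]$ and $\eta\in(0,1)$, depending only on $\alpha$, such that for every $\varphi:\{1,2,4\}\to[1-\eta,1]$ and every integer $i\ge0$,*
$$\sum_\theta\psi(\theta)\,\theta^i\varphi(\theta)\ge0,\qquad\sum_\theta\psi(\theta)\,\theta^\alpha\varphi(\theta)\le-\eta .$$

*Proof.* Choose $2^m<v_1<2^\alpha<v_2<2^{m+1}$. Let $(\psi(1),\psi(2),\psi(4))$ be the positive multiple of $(v_1v_2,\,-v_1-v_2,\,1)$ with $\max|\psi|=1$. Then
$$R(u):=\frac{\sum_\theta\psi(\theta)\theta^u}{\sum_\theta|\psi(\theta)|\theta^u}=\frac{(2^u-v_1)(2^u-v_2)}{(2^u+v_1)(2^u+v_2)}.$$
We have $R(\alpha)<0$. Also $R(i)>0$ at every integer $i\ge0$, and $R(i)\to1$. Set
$$\eta=\min\Big\{\inf_iR(i),\ |R(\alpha)|/2\Big\}>0.$$
Inserting $\varphi$ changes the numerator of $R(u)$ by at most $\eta$ times the denominator. The denominator is at least one, so both claims follow. ∎

*Proof of the lower bound in Theorem 4.* We may assume that the sampler makes exactly $n$ draws. Call $\lfloor K/2\rfloor$ symbols *light*. Call $B$ other symbols *heavy*, where $B=\lceil K/2\rceil$ if $\alpha>1$ and $B=1$ if $\alpha<1$. Put $\rho=K^{\max(1,1/\alpha)}$, so that
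$$2^{-\alpha}\rho^\alpha\le KB^{\alpha-1}\le\rho^\alpha .\tag{7}$$
Choose $c>0$, depending only on $\alpha$, such that
$$6c\le\eta,\qquad \frac{(1-2c)^\alpha}{1+(4c)^\alpha}\ge1-\eta,$$
and let $\delta=c/\max(n,\rho)$.

Draw $\theta_x$ independently and uniformly from $\{1,2,4\}$ for each light $x$, and set $p_x=\delta\theta_x$. Divide the remaining mass $g=1-\delta\sum_x\theta_x$ equally among the heavy symbols. Note that $g\ge1-2c\ge1/2$. Fix a light symbol $x$ and all coordinates of $\theta$ other than $\theta_x$.

*The sampler.* Let $g_1$ be the value of $g$ at $\theta_x=1$. The probability of any sequence of $n$ draws is a nonnegative constant times $\theta_x^i(g/g_1)^j$, for some $i\ge0$ and $j\le n$. Here $1\ge(g/g_1)^j\ge(1-6\delta)^n\ge1-\eta$. The output probability is a nonnegative combination of such terms, so Lemma 5 gives
$$\sum_{\theta_x}\psi(\theta_x)\Pr\nolimits_\theta[Y=x]\ge0 .$$

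*The target.* Write $Z=B^{1-\alpha}\zeta$, where $\zeta=g^\alpha+B^{\alpha-1}\delta^\alpha\sum_y\theta_y^\alpha$. Let $\zeta_0=(1-2c)^\alpha\le1$. By (7), $\zeta_0\le\zeta\le1+(4c)^\alpha$, so $\varphi=\zeta_0/\zeta$ lies in $[1-\eta,1]$. Since $q_x=B^{\alpha-1}\delta^\alpha\theta_x^\alpha\varphi/\zeta_0$, Lemma 5 gives
$$\sum_{\theta_x}\psi(\theta_x)\,q_x\le-\eta B^{\alpha-1}\delta^\alpha .$$

Subtract the two inequalities, average over $\theta$, and sum over the light symbols:
$$2\,\mathbb E_\theta\,d_{\mathrm{TV}}\big(\mathrm{Law}(Y),q\big)\ge\sum_{x\text{ light}}\mathbb E_\theta\Big[\psi(\theta_x)\big(\Pr\nolimits_\theta[Y=x]-q_x\big)\Big]\ge\frac\eta3\Big\lfloor\frac K2\Big\rfloor B^{\alpha-1}\delta^\alpha .$$
By (7) and $\lfloor K/2\rfloor\ge K/3$, the right side is at least $\frac{\eta}{9}(c/2)^\alpha\min\{1,(\rho/n)^\alpha\}$. ∎

**Corollary 4.** *For $\varepsilon$ below a constant depending on $\alpha$, the number of draws needed for error $\varepsilon$ is $\Theta_\alpha(K^{\max(1,1/\alpha)}\varepsilon^{-1/\alpha})$.*

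For fixed non-integer $\alpha$, the Rényi entropy $\log Z/(1-\alpha)$ can be estimated to any fixed additive accuracy from order $K^{\max(1,1/\alpha)}/\log K$ draws [1]. Producing a single sample with small constant error therefore needs more draws, by at least a factor of order $\log K$. An estimator can use polynomials with coefficients of both signs, and Lemma 5 shows why a sampler cannot imitate this.

## 6 Discussion

**Dependence on the temperature.** Our upper and lower bounds for exact sampling differ by a factor $1/(1-\alpha)$ when $\alpha<1$, and by $O(\alpha^4)/(\lceil\alpha\rceil-\alpha)$ when $\alpha>1$. We have not optimized the power of $\alpha$ or the absolute constants, which are large. Our bounds also do not describe the crossover to the collision scale when $\alpha$ approaches an integer from below as $K$ grows.

**Future work.** One direction is to determine the cost of many independent tempered samples, which may share draws. Another is guidance, where the target is proportional to $p_x^{1+w}r_x^{-w}$ for two black-box models $p$ and $r$.

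## Broader Impacts

This work is theoretical. It may help in deciding whether an interface should expose probabilities or only samples. It also quantifies how far a user can sharpen a model when its provider has fixed the temperature.

## Appendix A: Omitted Proofs

*Proof of the upper bound in Theorem 4.* Run an exact sampler, and output an arbitrary symbol if it asks for more than $n$ draws. The error is at most $\Pr[N>n]$. It suffices to show that this is $O_\alpha(K^{\max(\alpha,1)}/n^\alpha)$.

**The case $\alpha<1$.** Use the sampler of Theorem 1. Since $\sum_{y\ne x}p_y^\alpha\ge1-p_x$, conditioning on $\sigma_x$ gives
$$\Pr[N>n]\le\sum_x\mathbb Ee^{-n\Sigma/\sigma_x}\le\sum_xe^{-np_x}\,\mathbb E\exp\big(-(1-p_x)\,n^\alpha\sigma^{-\alpha}\big).$$
From $(1-e^{-1})\Pr[\sigma>v]\le\mathbb E[1-e^{-\sigma/v}]\le v^{-\alpha}$, we get $\Pr[\sigma>v]\le2v^{-\alpha}$. If $E$ is an independent standard exponential variable and $t>0$, then
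$$\mathbb Ee^{-t\sigma^{-\alpha}}=\Pr[\sigma^\alpha>t/E]\le2/t .$$
A term of the sum with $p_x\le1/2$ is thus at most $4n^{-\alpha}$. A term with $p_x>1/2$ is at most $e^{-n/2}\le4n^{-\alpha}$. Hence $\Pr[N>n]\le4Kn^{-\alpha}$.

**The case $\alpha>1$.** Use the sampler of Theorem 3. Markov's inequality gives $(up_x)^m\Pr[G>up_x]\le\mathbb EG^m$, so (3) implies
$$\Pr[D>u]\le\mathbb E[G^m]\,K(s/u)^\alpha .$$
A trial lasts at most $3(L+1)s$ plus two such delays. Its duration therefore exceeds $u$ with probability at most $C\,K(s/u)^\alpha$, where $C$ depends only on $\alpha$.

Let $\tau_{\ell j}$ be the duration of the level-$j$ trial in sweep $\ell=0,1,\dots$, or zero if that trial is not run. It is run with probability $(1-\pi)^\ell r_j$. Since $Z\ge K^{1-\alpha}$, we have $Ks_j^\alpha\le z_jK^\alpha$. Thus
$$\Pr[\tau_{\ell j}>u]\le c_{\ell j}(K/u)^\alpha,\qquad c_{\ell j}=C(1-\pi)^\ell r_jz_j .$$

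We claim that $M:=\sum_{\ell,j}c_{\ell j}^{1/(\alpha+1)}$ is $O_\alpha(1)$. The sum over $\ell$ is geometric, with ratio bounded away from one by (6). The levels with $z_j\le1$ contribute a geometric sum because $r_j\le1$. If $z_j>1$, then $j\ge2$, and Lemma 4 gives
$$r_jz_j\le h_{j-1}h_{j-2}\,z_j\le\frac{8}{\kappa^2z_j}.$$
These levels also contribute a geometric sum, which proves the claim.

Let $\tau=\sum_{\ell,j}\tau_{\ell j}$. If $\tau>u$, then some $\tau_{\ell j}$ exceeds $u\,c_{\ell j}^{1/(\alpha+1)}/M$. A union bound gives
$$\Pr[\tau>u]\le M^{\alpha+1}(K/u)^\alpha .$$
Finally, by the Chernoff bound for a Poisson variable,
$$\Pr[N>n]\le\Pr[\tau>n/2]+\Pr[\mathrm{Poi}(n/2)>n]\le M^{\alpha+1}(2K/n)^\alpha+e^{-n/6}=O_\alpha\big((K/n)^\alpha\big).\qquad\blacksquare$$
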